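# A Short Convergence Proof for Amortized Inverse Problem Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The AIPO algorithm of Liu, Yang, Zhang and Lei solves an inverse problem by raising the weight of a generative prior in small increments and running gradient descent after each one. Their main theorem says that it reaches the global minimizer to any prescribed precision. We give a simpler proof for the same assumptions, step size and iteration counts. It rests on one inequality: the squared lengths of all remaining gradient steps sum to at most the squared current distance to a global minimizer. This inequality keeps the iterates in the region where the local assumption holds, and it also gives their rate of convergence. We also make explicit a convention on ties in the initialization, which the original proof uses tacitly and without which the theorem is false.

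## 1 Introduction

In an inverse problem, one is given a measurement
$$y=f(x_T)+e$$
of an unknown signal $x_T\in\mathbb R^n$, with known operator $f$ and random noise $e$. Generative models supply useful prior information about $x_T$ (Bora et al., 2017). Normalizing flows are particularly convenient, since their densities can be evaluated (Asim et al., 2020; Whang et al., 2021). The estimate of $x_T$ is then
$$x^*(\lambda)\in\operatorname*{argmin}_x F_\lambda(x),\qquad F_\lambda=D+\lambda R, \tag{1}$$
where $D$ measures disagreement with $y$ and $R$ is the negative log-density of the prior.

Problem (1) is generally non-convex. Liu et al. (2023) approach it with Amortized Inverse Problem Optimization (AIPO), which follows $x^*(\lambda)$ from $\lambda=0$ to a target $\Lambda$. Their Theorem 3.6 guarantees success under smoothness, a local error bound, and Lipschitz continuity of the path of minimizers.

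The main difficulty is that the error bound holds only in a ball, and a gradient step may move away from its center. The original proof, the only one we know of, first derives a local Polyak–Łojasiewicz (PL) inequality. It then proves containment and convergence in a joint induction. Containment of the earlier iterates gives a rate for the loss, five further inequalities turn this into a rate for the distance, and that rate gives containment of the next iterate.

In this paper, we replace that argument with the inequality
$$\sum_{j\ge k}\|x_{j+1}-x_j\|^2\le\|x_k-x^*\|^2. \tag{2}$$
It holds for gradient descent with step size $1/L$ on any $L$-smooth function with a global minimizer $x^*$, wherever the iterates lie. In particular, no step is longer than the initial distance to $x^*$. Containment follows in one line, before any rate is known. The error bound then says that the first term of the sum is at least a fixed fraction of the whole, which gives the rate.

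Section 2 reviews the earlier ideas we use. Section 3 states the algorithm and the theorem, Section 4 gives an example concerning ties, and Section 5 concludes. The complete proof is in Appendix A and invokes no result of the works cited.

## 2 Backgrounds

### 2.1 Gradient Descent and Error Bounds

A function $F$ is *$L$-smooth* if its gradient is $L$-Lipschitz. Integrating $\langle\nabla F(u+\tau(v-u))-\nabla F(u),v-u\rangle\le L\tau\|v-u\|^2$ over $\tau\in[0,1]$ gives the standard bound
$$F(v)\le F(u)+\langle\nabla F(u),v-u\rangle+\tfrac L2\|v-u\|^2. \tag{3}$$
Inequality (2) comes from combining (3) at the minimizer with the textbook telescoping estimate for squared gradients (Nesterov, 2004, Section 1.2.3).

Linear convergence under error bounds goes back to Luo and Tseng (1993), and under the PL inequality to Polyak (1963). Karimi et al. (2016) give short proofs for the global conditions, where containment is not an issue. For local conditions, containment is commonly obtained by bounding the length of the whole trajectory (Absil et al., 2005; Oymak and Soltanolkotabi, 2019; Rebjock and Boumal, 2023). Reading a rate from a recursion on tail sums of steps is also a known device (Attouch and Bolte, 2009).

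Like Liu et al., we control the next iterate by the triangle inequality over a single step. The difference is that (2) bounds every step in advance.

### 2.2 Continuation and Penalty Methods

Song et al. (2019) use warm starts to track a Lipschitz path of global minimizers when inverting generative networks. Gargiani et al. (2020) analyze a stochastic homotopy method under a local PL condition. Our induction over the values of $\lambda$ is the usual one from this literature, and it is also the one in Liu et al.

For the limit $\lambda\downarrow0$ we use the classical comparison argument for penalty methods (Fiacco and McCormick, 1968; Nocedal and Wright, 2006, Theorem 17.1). It replaces a subsequence extraction and three arguments by contradiction in Lemma B.1 of Liu et al.

## 3 Methodology

### 3.1 Maximum A Posteriori Estimation

Let $p_e$ be the noise density and $p_G$ the density of a flow $G$. The maximum a posteriori (MAP) loss is (1) with
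$$D(x)=-\log p_e(y-f(x)),\qquad R(x)=-\log p_G(x).$$
We keep the setting of Liu et al. Both $D$ and $R$ are continuous, and $D$ attains its minimum exactly on the nonempty set $\{x:f(x)=y\}$. The operator $f$ may be nonlinear. The initial value $x^*(0)$ is obtained from the problem
$$\text{minimize } R(x)\quad\text{subject to } f(x)=y. \tag{4}$$

### 3.2 The AIPO Algorithm

The inputs are a target $\Lambda>0$, a precision $\varepsilon>0$, and the positive constants $L,\sigma,\delta,C$ of Section 3.3. Define
$$\mu=\frac1{2L\sigma^2},\qquad 
\delta_0=\min\Big\{\delta,\frac{\mu\delta}{\sqrt{2(L-\mu)L}}\Big\},\qquad 
N=\Big\lfloor\frac{2\Lambda C}{\delta_0}\Big\rfloor+1,$$
$$K(a)=\max\Big\{0,\Big\lfloor\frac{2\log(2\delta/a)}{\log(L/(L-\mu))}\Big\rfloor+1\Big\},\qquad \lambda_i=\frac{i\Lambda}N.$$

> **Algorithm 1** (AIPO; Liu et al., 2023)
>
> 1. Set $u_0=x^*(0)$.
> 2. For $i=1,\dots,N$, let $a_i=\delta_0$ if $i<N$ and $a_N=\varepsilon$. Starting from $u_{i-1}$, apply $x\mapsto x-\frac1L\nabla F_{\lambda_i}(x)$ exactly $K(a_i)$ times, and call the result $u_i$.
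> 3. Return $\hat x(\Lambda)=u_N$.

### 3.3 Theoretical Analysis

The three assumptions are those of Liu et al.

**Assumption 3.1** (smoothness). $F_\lambda$ is $L$-smooth for every $\lambda\in[0,\Lambda]$.

**Assumption 3.2** (local error bound). If $\lambda\in[0,\Lambda]$ and $\|x-x^*(\lambda)\|\le\delta$, then $\|x-x^*(\lambda)\|\le\sigma\|\nabla F_\lambda(x)\|$.

**Assumption 3.3** (Lipschitz path). On $(0,\Lambda]$, the minimizer $x^*(\lambda)$ is unique and is a $C$-Lipschitz function of $\lambda$.

*Remark 3.4* (the meaning of $x^*(0)$). Lemma A.1 shows that $\bar x=\lim_{\lambda\downarrow0}x^*(\lambda)$ exists and solves (4). The original proof passes from this fact to $\bar x=x^*(0)$, and so treats the solution of (4) as unique. If (4) has several solutions, $x^*(0)$ must be understood to be $\bar x$, and we adopt this convention. Section 4 shows that an arbitrary choice can fail.

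No convention is needed for linear $f$. A nonzero kernel vector would give a line of minimizers of $F_0$ through $x^*(0)$, which Assumption 3.2 forbids.

**Theorem 3.5** (Liu et al., 2023, Theorem 3.6). *Suppose Assumptions 3.1–3.3 hold, and let $\varepsilon>0$. Then the output of Algorithm 1, with $x^*(0)$ as in Remark 3.4, obeys*
$$\|\hat x(\Lambda)-x^*(\Lambda)\|\le\varepsilon.$$

*Proof sketch.* By (2) and the error bound, a stage that starts within $\delta_0$ of its minimizer ends within $a_i/2$ of it. The minimizer moves by at most $\delta_0/2$ between stages, so the next stage again starts within $\delta_0$. Appendix A gives every step.

The shorter argument also gives better estimates for a single stage. With $\kappa=L\sigma$, they compare as follows.

| | Liu et al., Lemma B.3 and its proof | Lemma A.2 below |
|---|---|---|
| Admissible initial distance $r_0$ | $\delta_0$, which is at most $\delta/(2\kappa^2)$ | $\delta/(\kappa+1)$ |
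| Distance bound after $k$ steps | $\sqrt2\,\kappa^2\big(1-\tfrac1{2\kappa^2}\big)^{k/2}r_0$ | $\kappa\big(1-\tfrac1{\kappa^2}\big)^{k/2}r_0$ |

## 4 An Example with Tied Initial Values

This section justifies Remark 3.4 and is not used in the proof of the theorem.

**Setup.** Take $n=1$, $y=0$, $\Lambda=1/4$ and $p_e(x)=p_G(x)=\pi^{-1/2}\exp(-x^2)$. Let $f(x)=2(x+1)$ for $x\le-1/2$ and $f(x)=1-x$ for $x\ge1/2$. Blend the two formulas with a smooth cutoff, so that $f$ is smooth and $f\ge1/2$ on $[-1/2,1/2]$. Up to an additive constant, $F_\lambda(x)=f(x)^2+\lambda x^2$. Both $-1$ and $1$ solve (4).

**The assumptions hold.** The second derivatives $F_\lambda''$ are uniformly bounded, which gives Assumption 3.1. Any admissible $L$ is at least $8+2\Lambda$.

For $0<\lambda\le1/4$, the minimum of $F_\lambda$ on $[1/2,\infty)$ is $\lambda/(1+\lambda)\le1/5$. Its minimum on $(-\infty,-1/2]$ is the larger number $4\lambda/(4+\lambda)$, and $F_\lambda\ge1/4$ in between. Hence $x^*(\lambda)=1/(1+\lambda)$, and Assumption 3.3 holds with $C=1$.

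On each outer piece, $F_\lambda$ is a quadratic with second derivative at least $2$. So Assumption 3.2 holds with $\delta=1/4$ and $\sigma=1/2$, for either choice of $x^*(0)$.

**The choice $-1$ fails.** A gradient step from $x\in I=[-1,-16/17]$ produces a convex combination of $x$ and $-4/(4+\lambda)\in I$. A run started at $-1$ therefore stays in $I$. Since $x^*(\Lambda)=4/5$, its error exceeds $1$ for every $\varepsilon$.

## 5 Conclusions

The convergence theorem for AIPO follows from the tail-sum inequality (2), one comparison at $\lambda=0$, and the triangle inequality. Because (2) holds without the local assumption, containment can be settled before convergence. This removes the joint induction, the separate derivation of a PL inequality, and the conversion of a rate for the loss into a rate for the distance.

## References

- Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 2005.
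- Asim, M., Daniels, M., Leong, O., Ahmed, A., and Hand, P. Invertible generative models for inverse problems: mitigating representation error and dataset bias. *ICML*, 2020.
- Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 2009.
- Bora, A., Jalal, A., Price, E., and Dimakis, A. G. Compressed sensing using generative models. *ICML*, 2017.
- Fiacco, A. V. and McCormick, G. P. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.
- Gargiani, M., Zanelli, A., Tran-Dinh, Q., Diehl, M., and Hutter, F. Convergence analysis of Homotopy-SGD for non-convex optimization. arXiv:2011.10298, 2020.
- Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.
- Liu, T., Yang, T., Zhang, Q., and Lei, Q. Optimization for amortized inverse problems. *ICML*, 2023. arXiv:2210.13983.
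- Luo, Z.-Q. and Tseng, P. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 1993.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Nocedal, J. and Wright, S. J. *Numerical Optimization*, 2nd edition. Springer, 2006.
- Oymak, S. and Soltanolkotabi, M. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019. arXiv:1812.10004.
- Polyak, B. T. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 1963.
- Rebjock, Q. and Boumal, N. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.
- Song, G., Fan, Z., and Lafferty, J. Surfing: iterative optimization over incrementally trained deep networks. arXiv:1907.08653, 2019.
- Whang, J., Lei, Q., and Dimakis, A. G. Solving inverse problems with a flow-based noise model. *ICML*, 2021.

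## Appendix A: Proof of Theorem 3.5

Assumptions 3.1–3.3 are in force, and $\kappa=L\sigma$. We have $\kappa\ge1$, because $\nabla F_\Lambda(x^*(\Lambda))=0$ and so any $x$ at distance $\delta$ from $x^*(\Lambda)$ satisfies $\delta\le\sigma\|\nabla F_\Lambda(x)\|\le\sigma L\delta$.

**Lemma A.1.** *The limit $\bar x=\lim_{\lambda\downarrow0}x^*(\lambda)$ exists and solves (4). With $x^*(0)=\bar x$, the path is $C$-Lipschitz on $[0,\Lambda]$.*

*Proof.* By the Cauchy criterion, a $C$-Lipschitz map on $(0,\Lambda]$ extends to a $C$-Lipschitz map on $[0,\Lambda]$. Let $f(z)=y$ and $\lambda\in(0,\Lambda]$. Since $z$ minimizes $D$ and $x^*(\lambda)$ minimizes $D+\lambda R$,
$$0\le D(x^*(\lambda))-D(z)\le\lambda\big[R(z)-R(x^*(\lambda))\big].$$
In particular, the bracket is nonnegative. Letting $\lambda\downarrow0$ gives $R(\bar x)\le R(z)$ and $D(\bar x)=D(z)$ by continuity. The latter means that $f(\bar x)=y$, so $\bar x$ solves (4). ∎

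**Lemma A.2.** *Fix $\lambda\in(0,\Lambda]$, and write $F=F_\lambda$ and $x^*=x^*(\lambda)$. Let $x_{k+1}=x_k-\frac1L\nabla F(x_k)$ and $r_k=\|x_k-x^*\|$ for all $k\ge0$. If $(\kappa+1)r_0\le\delta$, then*
$$r_k\le\kappa\,(1-\kappa^{-2})^{k/2}\,r_0\qquad(k\ge0).$$

*Proof.* Put $s_k=\|x_{k+1}-x_k\|=\|\nabla F(x_k)\|/L$ and $t_k=\sum_{j\ge k}s_j^2$. Applying (3) to the pairs $(x_j,x_{j+1})$ and $(x^*,x_k)$ gives
$$\tfrac L2s_j^2\le F(x_j)-F(x_{j+1}),\qquad F(x_k)-F(x^*)\le\tfrac L2r_k^2.$$
Sum the first inequality over $j\ge k$, and use $F\ge F(x^*)$ and the second. This gives $t_k\le r_k^2$, which is (2). In particular, $s_k\le\sqrt{t_0}\le r_0$ for every $k$.

If $r_k\le\delta$, then Assumption 3.2 gives $r_k\le\kappa s_k$, and hence
$$r_{k+1}\le r_k+s_k\le(\kappa+1)r_0\le\delta.$$
Since $r_0\le\delta$, the bound $r_k\le\kappa s_k$ holds for all $k$. Therefore
$$t_k\le r_k^2\le\kappa^2s_k^2=\kappa^2(t_k-t_{k+1}).$$
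Comparing the two ends gives $t_{k+1}\le(1-\kappa^{-2})t_k$. Thus $r_k^2\le\kappa^2t_k\le\kappa^2(1-\kappa^{-2})^kr_0^2$. ∎

*Proof of Theorem 3.5.* Since $\mu/L=1/(2\kappa^2)\le1/2$, we have $\sqrt{2(L-\mu)L}\ge L$. Hence
$$\delta_0\le\frac{\delta}{2\kappa^2}\le\frac\delta{\kappa+1}.$$

Suppose that $\|u_{i-1}-x^*(\lambda_{i-1})\|\le\delta_0/2$, which is true for $i=1$. By Lemma A.1 and the choice of $N$,
$$\|u_{i-1}-x^*(\lambda_i)\|\le\frac{\delta_0}2+\frac{C\Lambda}N\le\delta_0.$$
So Lemma A.2 applies to stage $i$. Together with the definition of $K$, it gives
$$\|u_i-x^*(\lambda_i)\|\le\kappa\delta_0\,(1-\kappa^{-2})^{K(a_i)/2}\le\delta\,(1-\mu/L)^{K(a_i)/2}\le\frac{a_i}2.$$
For $i<N$ we have $a_i=\delta_0$, so the induction continues. For $i=N$ we obtain $\|\hat x(\Lambda)-x^*(\Lambda)\|\le\varepsilon/2\le\varepsilon$. ∎
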